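# Correction of coarse-graining errors in arbitrarily large systems by a linked-cluster two-level method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-level method of Kobayashi et al. estimates an average in a fine-grained system by reweighting $\mathcal N$ samples of a coarse-grained model. The correction has mean square error of order $H/\mathcal N$, where $H$ typically grows exponentially with the volume. We show that the volume can be eliminated if the weights are recorded cell by cell. For local observables in a $d$-dimensional coarse model with rapidly decaying correlations, and a small error $\epsilon$ per cell, we replace $H$ by $C\epsilon^2(\log\mathcal N)^d\mathcal N^{C\epsilon^{2/d}}$, for all volumes and all $\mathcal N\ge2$. Apart from the constants, no estimator using these data can do better. For errors of any size we obtain a volume-independent power law, provided that correlations decay along a path joining the two models. We apply the results to the Asakura-Oosawa model.

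## I. Introduction

A coarse-grained (CG) model is cheaper to simulate than the fine-grained (FG) system that it represents, but its predictions carry systematic errors. Reweighting [1] removes these errors in principle. The difficulty is that a small error in each part of a large system produces enormous fluctuations in the total weight.

Kobayashi, Rohrbach, Scheichl, Wilding and Jack [2] quantified this effect for their two-level (TL) method. They average an observable $A$ over $\mathcal N_{\rm c}$ coarse samples, and compute a correction from $\mathcal N_{\rm f}$ samples whose weights are estimated by Jarzynski integration [3]. To leading order, their bound on the mean square error is

$$
h^2\le a^2\left[\frac1{\mathcal N_{\rm c}}+\frac{H_{\rm f}}{\mathcal N_{\rm f}}\right],\qquad H_{\rm f}=D_{\chi^2}+(D_{\chi^2}+1)\frac{e^{\Lambda/M}-1}{m}. \tag{1}
$$

Here $a$ bounds the deviation of $A$ from its FG average, and $D_{\chi^2}$ is the divergence between the two models. Each weight is averaged over $m$ runs of $M$ sweeps, whose work has variance $\Lambda/M$. As they point out, $D_{\chi^2}$ should be expected to grow exponentially with the system size.

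Later developments retain this growth. A three-level method reduces the annealing cost, but its asymptotic variance still involves the squared weight of the whole box [4]. General finite-sample bounds also depend on global divergences [5], and ordinary importance sampling typically needs a sample size exponential in the relative entropy [6]. Sequential methods with many levels can have polynomial cost [7], but they must move the coarse variables in models close to the fine one, which the TL method was designed to avoid.

The closest earlier approach known to us is the localisation of Rebeschini and van Handel [8], developed for particle filters. In the present setting it amounts to keeping only the part of the weight that comes from a cube of side $R$. The bias is then of order $e^{-cR}$ and the variance of order $e^{CR^d}/\mathcal N_{\rm f}$. The resulting guarantee is $h\lesssim\exp[-c(\log\mathcal N_{\rm f})^{1/d}]$. This is independent of the volume, but for $d\ge2$ it decays more slowly than any power.

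In this work we recover almost the full Monte Carlo rate, uniformly in the volume. We use a signed combination of TL estimators, each involving a few cells that lie on a short tour. It obeys (1) with $H_{\rm f}$ replaced by $C\epsilon^2(\log\mathcal N_{\rm f})^d\mathcal N_{\rm f}^{C\epsilon^{2/d}}$, and we prove a lower bound of the same form.

Several ingredients are established ideas. The inclusion-exclusion formula is that of numerical linked-cluster expansions and multi-index Monte Carlo [9]. Truncated cluster expansions and analytic continuation underlie modern counting algorithms [10], where the coefficients are computed exactly. Here the reference model is interacting and is known only through samples. Our contribution is to control the statistical error of the expansion and to show that its exponent is optimal.

We assume locality and decay of correlations, which (1) does not require. We show that a volume-independent bound is impossible if either assumption is simply dropped. In particular, our results do not cover the critical point simulated in Ref. [2].

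Sec. II defines the method and Sec. III specialises it to the Asakura-Oosawa (AO) model. Sec. IV states and proves the error bounds, and Sec. V concludes. The cluster expansions are derived in the appendices.

## II. The linked-cluster method

### A. Outline

Let $p_{\rm c}$ be the distribution of the coarse configuration $\mathcal C$ in the CG model, and $p_{\rm m}$ its marginal distribution in the FG model. The corresponding averages are $\langle\cdot\rangle_{\rm c}$ and $\langle\cdot\rangle_{\rm f}$. We write $\langle\cdot\rangle_{\rm J}$ for an average over the Jarzynski integration at fixed $\mathcal C$, and $\langle\cdot\rangle$ for an average over all randomness.

Divide the periodic box into a set $\mathbb T$ of $V$ cubic cells. Distances $|x-y|$ between cells are measured in the maximum norm. Fix a range $r\ge1$, and call a function *local at $x$* if it depends only on the cells within distance $r$ of $x$. For a set $B$ of cells, let $\ell(B)$ be the length of a shortest closed walk that visits all of them. Then $\ell$ is increasing, and

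$$
\ell(B\cup B')\le\ell(B)+\ell(B')\qquad\text{if }B\cap B'\ne\emptyset. \tag{2}
$$

The observable $A$ is local at a cell $o$, and $|A-\langle A\rangle_{\rm f}|\le a$.

We suppose that the weight is a product $\hat W=\prod_x\hat W_x$ of positive factors. Given $\mathcal C$, these are independent, and the law of $\hat W_x$ is local at $x$. Their means $w_x=\langle\hat W_x\rangle_{\rm J}$ satisfy $\prod_xw_x\propto p_{\rm m}/p_{\rm c}$. The error per cell is measured by a number $\epsilon>0$ such that

$$
\langle(\hat W_x-1)^4\rangle_{\rm J}\le\epsilon^4\qquad\text{for all }x,\mathcal C. \tag{3}
$$

Thus $\epsilon$ includes both the coarse-graining error and the Jarzynski noise.

As in the analysis of Ref. [2], all samples are independent. Let $\hat A_{\rm c}$ be the mean of $A$ over $\mathcal N_{\rm c}$ samples from $p_{\rm c}$. An overbar denotes a mean over $\mathcal N_{\rm f}$ further samples. For a set $T$ of cells, define

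$$
\hat W_T=\prod_{x\in T}\hat W_x,\qquad \hat\Delta(T)=\frac{\overline{A\hat W_T}}{\overline{\hat W_T}}-\overline A. \tag{4}
$$

The TL estimator is $\hat A_{\rm c}+\hat\Delta(\mathbb T)$.

Any function $G$ of sets has the expansion

$$
G(T)=\sum_{S\subseteq T}\partial_SG,\qquad \partial_SG=\sum_{T\subseteq S}(-1)^{|S\setminus T|}G(T). \tag{5}
$$

We apply this to $\hat\Delta(\mathbb T)$ and keep only the sets in

$$
\mathcal S=\{S:\ |S|\le k,\ \ell(S\cup\{o\})\le R\}.
$$

The linked-cluster estimator is

$$
\hat A_{\rm LC}=\hat A_{\rm c}+\hat\Delta_{\rm LC},\qquad \hat\Delta_{\rm LC}=\operatorname{clip}\Big(\sum_{S\in\mathcal S}\partial_S\hat\Delta\Big), \tag{6}
$$

where clip denotes the nearest point of $[-a,a]$.

### B. General properties

The coarse variables are still moved only in the CG simulation, and weights are needed only within distance $R/2$ of $o$. If $R$ and $k$ are so large that $\mathcal S$ contains every set, (6) is the TL estimator, apart from the clipping.

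The following heuristic argument motivates the truncation. A set $S$ adds about $\epsilon^{2|S|}/\mathcal N_{\rm f}$ to the variance, while its contribution to the mean decays exponentially in its tour length. Keeping all subsets of a cube of side $R$ costs a factor $(1+\epsilon^2)^{R^d}$, mostly from sets whose tours are far too long to affect the mean. Within $\mathcal S$, the variance is dominated by chains of cells with spacing about $\epsilon^{-2/d}$, and the factor is only $\exp(CR\epsilon^{2/d})$.

## III. Asakura-Oosawa model system

### A. Fine and coarse models

The AO model has hard colloids of diameter $\sigma_{\rm B}$ and ideal polymers of diameter $\sigma_{\rm S}=q\sigma_{\rm B}$, with $q\le1$. The polymer activity is $z=6\eta/(\pi\sigma_{\rm S}^3)$, where $\eta$ is the reservoir volume fraction. We use cells of side between $\sigma_{\rm B}+\sigma_{\rm S}$ and twice that value, with at least three cells in each direction, and we take $r=2$.

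Let $\nu(\mathbf r)$ be the number of colloid centres within distance $(\sigma_{\rm B}+\sigma_{\rm S})/2$ of the point $\mathbf r$. Integrating out the polymers gives the factor $\exp(z\int1_{\nu=0}\,d\mathbf r)$ [11]. Now

$$
1_{\nu=0}=\Big[1-\nu+\binom\nu2\Big]-\binom{\nu-1}2\,1_{\nu\ge3}.
$$

The bracket produces a constant, a shift of the colloid chemical potential, and the AO pair potential. These define the CG model. Hence

$$
w_x=\exp\Big[-z\int_x\binom{\nu-1}2\,1_{\nu\ge3}\,d\mathbf r\Big], \tag{7}
$$

where the integral is over cell $x$. The hard cores bound $\nu$, so $w_x$ is bounded away from zero.

For $q\le q_0=2/\sqrt3-1$, triple overlaps have zero volume [11] and $w_x=1$. For $q>q_0$, almost every point with $\nu\ge3$ therefore lies in a shell of thickness $(q-q_0)\sigma_{\rm B}/2$ around some colloid. A bounded number of these shells meet each cell, so $0\le1-w_x\le C\eta(q-q_0)$ with an absolute constant $C$.

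### B. Jarzynski integration

The polymers do not interact, so each cell can be annealed separately. Raise the activity through $z/M,2z/M,\dots,z$. Before each increase, redraw the polymers by generating Poisson points and discarding those that overlap a colloid.

Let $v$ be $z$ times the accessible volume of the cell. The polymer numbers $n_j$ are independent Poisson variables with means $jv/M$. One further Poisson variable $n_0$, with mean $v/M$, serves to estimate the initial partition function. Set

$$
X=2^{n_0}\prod_{j=1}^{M-1}(1+1/j)^{n_j},\qquad \hat W_x=X\exp\Big(-z\int_x\Big[1-\nu+\binom\nu2\Big]d\mathbf r\Big).
$$

The Poisson generating function gives $\langle X\rangle_{\rm J}=e^v$, so $\hat W_x$ has mean (7). For $p=2,3,4$ we have $0\le j[(1+1/j)^p-1]-p\le11/j$, and therefore

$$
1\le\langle(\hat W_x/w_x)^p\rangle_{\rm J}\le\exp[11v(2+\log M)/M].
$$

Since $v$ is bounded, the fourth central moment of $\hat W_x/w_x$ tends to zero uniformly as $M\to\infty$. Thus (3) holds with

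$$
\epsilon=C\eta\max(q-q_0,0)+\epsilon_{\rm J}(M), \tag{8}
$$

where $\epsilon_{\rm J}(M)$ is finite, is independent of $V$, and tends to zero as $M\to\infty$.

## IV. Error estimates and choice of parameters

### A. Overview

For an estimator $\hat A$, let $h^2=\langle(\hat A-\langle A\rangle_{\rm f})^2\rangle$. We abbreviate $\mathcal N_{\rm f}$ to $\mathcal N$.

A distribution has the *cluster property*, with constants $K\ge1$ and $\xi>0$, if its joint cumulants obey

$$
|\operatorname{cum}(g_x:x\in B)|\le K^{|B|}e^{-\ell(B)/\xi} \tag{9}
$$

for every nonempty set $B$ and all complex functions $g_x$, local at $x$, with $|g_x|\le1$. This is a form of the classical tree decay of correlations [12]. Appendix B shows that it follows from strong spatial mixing, for finite-range models that may have hard cores.

Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $d,r,K,\xi$ and may change between occurrences. They never depend on $V$.

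**Theorem 1.** *In the setting of Sec. II A, suppose that $p_{\rm c}$ satisfies (9). There is $\epsilon_1>0$, depending only on $d,K,\xi$, with the following property. For $\epsilon\le\epsilon_1$ and $\mathcal N\ge2$, take*

$$
R=\lceil\xi\log\mathcal N\rceil,\qquad k=\lceil\log\mathcal N/\log(1/\epsilon)\rceil. \tag{10}
$$

*Then for every $V$, the estimator (6) satisfies*

$$
h^2\le a^2\left[\frac1{\mathcal N_{\rm c}}+\frac{H_{\rm LC}}{\mathcal N}\right],\qquad H_{\rm LC}=C\min\Big\{\epsilon^2(\log\mathcal N)^d\mathcal N^{C\epsilon^{2/d}},\ e^{C\epsilon^2V}-1\Big\}. \tag{11}
$$

The second entry in the minimum has the behaviour of (1). For example, if $\hat W_x=1+\epsilon\sigma_x$ with independent uniform signs $\sigma_x$, then $H_{\rm f}=(1+\epsilon^2)^V-1$. The first entry is the improvement, and its form is optimal.

**Theorem 2.** *For each $d,r$ there are constants $K,\xi,c,\mathcal N_0$ with the following property. Let $0<\epsilon<1$ and $\mathcal N\ge\mathcal N_0$, and let the box have at least $\log\mathcal N$ cells in each direction. Consider any estimator that sees the system only through the sampled values of $A$ and of the $\hat W_x$. For every $\mathcal N_{\rm c}$, there is a system satisfying the assumptions of Sec. II A and (9) for which*

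$$
h^2\ge\frac{c\,a^2}{\mathcal N}\,\epsilon^2(\log\mathcal N)^d\mathcal N^{c\epsilon^{2/d}}. \tag{12}
$$

*This system has exact weights and weak, finite-range interactions.*

Finally, a power law does not require small $\epsilon$. For $0\le t\le1$ let $p_t\propto p_{\rm c}\prod_x[1+t(w_x-1)]$, so that $p_0=p_{\rm c}$ and $p_1=p_{\rm m}$.

**Theorem 3.** *In the setting of Sec. II A, let $\epsilon$ be any finite number. Suppose that $w_x\ge w_0>0$ and that every $p_t$ satisfies (9) with the same $K,\xi$. Then an estimator using the same data achieves*

$$
h^2\le a^2\left[\mathcal N_{\rm c}^{-1}+C\mathcal N^{-\omega}\right] \tag{13}
$$

*for all $V$ and $\mathcal N\ge2$. Here $C$ and $\omega>0$ depend only on $d,K,\xi,\epsilon,w_0$.*

Secs. IV B and IV C prove Theorem 1. Secs. IV D and IV E prove Theorems 2 and 3. For the upper bounds we shift and rescale $A$ so that $\langle A\rangle_{\rm f}=0$ and $a=1$.

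### B. Convergence of the truncated expansion

The variance involves two copies of the weight, so we introduce

$$
Z(T,T')=\langle\hat W_T\hat W_{T'}\rangle,\qquad F_g(T,T')=\frac{\langle g\hat W_T\hat W_{T'}\rangle}{Z(T,T')},
$$

where $g$ is local at $o$ and $|g|\le1$. Write $Z(T)=Z(T,\emptyset)$ and $F(T)=F_A(T,\emptyset)$. Applying (5) in both arguments defines coefficients $\partial_{S,S'}$.

Appendix A provides $\epsilon_0\in(0,1)$, depending only on $d,K,\xi$, such that the following holds whenever $\theta=\epsilon/\epsilon_0\le1$. There are coefficients $u$, with $u(\emptyset,\emptyset)=0$, such that

$$
Z(T,T')=\exp\sum_{B\subseteq T,\,B'\subseteq T'}u(B,B'),\qquad \sum_{B,B':\,x\in B\cup B'}\frac{|u(B,B')|}{\theta^{|B|+|B'|}}\le1 \tag{14}
$$

for every cell $x$. Moreover,

$$
\sum_{S,S'}|\partial_{S,S'}F_g|\ \theta^{-|S|-|S'|}\,e^{\ell(S\cup S'\cup\{o\})/(2\xi)}\le2/\epsilon_0. \tag{15}
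$$

The exact correction is $\Delta=\langle A\rangle_{\rm f}-\langle A\rangle_{\rm c}=\sum_{S\ne\emptyset}\partial_SF$. Let $\Delta_{\mathcal S}$ be the same sum restricted to $\mathcal S$. An omitted set is nonempty, and has either more than $k$ cells or a tour longer than $R$. Take $\epsilon_1\le\epsilon_0^2$, so that $\theta\le\epsilon^{1/2}$. Then (10) and (15) give

$$
|\Delta-\Delta_{\mathcal S}|\le\frac{2\theta}{\epsilon_0}\big(\theta^k+e^{-R/(2\xi)}\big)\le C\epsilon\mathcal N^{-1/2}. \tag{16}
$$

### C. Mean square error

**Counting the sets.** Define $\Gamma(s)=\sum_{S\in\mathcal S}s^{|S|}$. List the cells of a set $S\in\mathcal S$ in the order of a shortest tour from $o$. If $|S|=j$, then $S$ is determined by $j$ displacement vectors whose lengths sum to at most $R$. For $0<\lambda\le1$,

$$
\sum_{y\in\mathbb Z^d}e^{-\lambda|y|}\le\Big(\sum_{n\in\mathbb Z}e^{-\lambda|n|/d}\Big)^d\le(3d/\lambda)^d.
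$$

Hence there are at most $e^{\lambda R}(3d/\lambda)^{dj}$ such sets. For $s\le(3d)^{-d}/2$, choose $\lambda=\max\{1/R,\,3d(2s)^{1/d}\}$. The sum over $j\ge1$ is then bounded by a geometric series with ratio at most $1/2$, and

$$
\Gamma(s)-1\le CsR^d\exp(CRs^{1/d}). \tag{17}
$$

We take $\epsilon_1$ small enough for (17) to apply wherever it is used below. Clearly we also have $\Gamma(s)\le(1+s)^V$.

**A norm.** Let $\|G\|=\sum_{S\in\mathcal S}|\partial_SG|$. For functions of two sets, sum over $\mathcal S\times\mathcal S$. Equation (5) implies

$$
\partial_S(GG')=\sum_{S_1\cup S_2=S}\partial_{S_1}G\ \partial_{S_2}G'. \tag{18}
$$

Since $\mathcal S$ is closed under taking subsets, $\|GG'\|\le\|G\|\|G'\|$. By (2), the weighted norm on the left of (15) is also submultiplicative.

Suppose that the expansion of $U(T,T')$ contains only terms $(B,B')$ with $B\neq\emptyset$, and that $\sum_{B\ni x,\,B'}|\partial_{B,B'}U|\le\kappa\le1$ for every $x$. Expand $e^U$ in powers of $U$. A product of $j$ terms contributes to the norm only if $B_1\cup\dots\cup B_j\in\mathcal S$. Choosing a cell $x_i$ in each $B_i$, we obtain

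$$
\|e^U-1\|\le\sum_{j\ge1}\frac{\kappa^j}{j!}\sum_{x_1,\dots,x_j}1_{\{x_1,\dots,x_j\}\in\mathcal S}=\Gamma(e^\kappa-1)-1\le\Gamma(2\kappa)-1. \tag{19}
$$

The equality holds because sequences that exhaust a given set $S$ have exponential generating function $(e^\kappa-1)^{|S|}$.

**Linearisation.** For a single sample, define the mean-zero variables

$$
\rho(T)=\frac{\hat W_T}{Z(T)}-1,\qquad \psi(T)=[A-F(T)]\,[1+\rho(T)],\qquad Y=\sum_{\emptyset\ne S\in\mathcal S}\partial_S\psi.
$$

The ratio in (4) equals $F+\overline\psi-\overline\psi\,\overline\rho/(1+\overline\rho)$. If $\|\overline\rho\|\le1/2$, a geometric series bounds the norm of the last term by $2\|\overline\psi\|\|\overline\rho\|$. Clipping cannot increase the distance to $\Delta\in[-1,1]$, and it ensures that this distance is at most 2, which covers the case $\|\overline\rho\|>1/2$. In all cases, therefore,

$$
|\hat\Delta_{\rm LC}-\Delta|\le|\Delta_{\mathcal S}-\Delta|+|\overline Y|+2\|\overline\psi\|\|\overline\rho\|+8\|\overline\rho\|^2. \tag{20}
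$$

**The linear term.** Direct substitution gives $\langle\psi(T)\psi(T')\rangle=Pe^U$, where

$$
P=F_{A^2}(T,T')-[F(T)+F(T')]F_A(T,T')+F(T)F(T'),\qquad e^U=\frac{Z(T,T')}{Z(T)Z(T')}.
$$

Consequently

$$
\langle Y^2\rangle=\sum_{S,S'\in\mathcal S\setminus\{\emptyset\}}\partial_{S,S'}\big[P+P(e^U-1)\big].
$$

By (15), the weighted norm of $P$ is at most $C$. Hence $\|P\|\le C$, and the coefficients of $P$ with both sets nonempty have absolute sum at most $C\theta^2$.

In $U$, every term of (14) with $B$ or $B'$ empty cancels against the denominator. The remaining terms have $|B|+|B'|\ge2$, so (19) applies with $\kappa=\theta^2$. This cancellation is the origin of the exponent $2/d$. We conclude that

$$
\mathcal N\langle\overline Y^2\rangle=\langle Y^2\rangle\le C\theta^2+C[\Gamma(2\theta^2)-1]. \tag{21}
$$

**The nonlinear terms.** For random $G$, put $\|G\|_*=\sum_{S\in\mathcal S}\langle|\partial_SG|^4\rangle^{1/4}$. By (18), $\|GG'\|_*\le\|G\|_*\|G'\|$ if $G'$ is not random. Let $\Gamma_1=\Gamma(2\theta)$.

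The function $T\mapsto\hat W_T$ has coefficients $\prod_{x\in S}(\hat W_x-1)$. By (3) and conditional independence, $\|\hat W-1\|_*\le\Gamma(\epsilon)-1\le\Gamma_1-1$. Also $\|1/Z(T)-1\|\le\Gamma_1-1$, by (14) and (19) with $\kappa=\theta$. Writing $\rho=(\hat W-1)/Z+(1/Z-1)$, we find

$$
\|\rho\|_*\le\Gamma_1^2-1,\qquad \|\psi\|_*\le(1+\|F\|)\Gamma_1^2\le C\Gamma_1^2.
$$

For independent copies of a mean-zero variable $X$, one has $\langle\overline X^4\rangle\le3\langle X^4\rangle/\mathcal N^2$. Minkowski's inequality then gives $\langle\|\overline\rho\|^4\rangle^{1/4}\le2\|\rho\|_*/\sqrt{\mathcal N}$, and likewise for $\psi$. By the Cauchy-Schwarz inequality and (17), the last two terms of (20) have root mean square at most

$$
\frac{C\Gamma_1^3(\Gamma_1-1)}{\mathcal N}\le C\epsilon(\log\mathcal N)^{4d}\mathcal N^{-1+C\epsilon^{1/d}}\le C\epsilon\mathcal N^{-1/2}. \tag{22}
$$

The last step holds once $\epsilon_1$ is so small that the exponent $C\epsilon_1^{1/d}$ is at most $1/4$.

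Combining (16) and (20)–(22),

$$
\mathcal N\langle(\hat\Delta_{\rm LC}-\Delta)^2\rangle\le C\epsilon^2+C[\Gamma(2\theta^2)-1]\le H_{\rm LC}, \tag{23}
$$

where we used both bounds on $\Gamma$ and $R\le C\log\mathcal N$. Finally, $\hat A_{\rm c}$ is independent of $\hat\Delta_{\rm LC}$, with mean $\langle A\rangle_{\rm c}$ and variance at most $1/\mathcal N_{\rm c}$. This establishes Theorem 1.

### D. Lower bound on the error

We construct a spin model in which $A$ is weakly correlated with a product of block magnetisations. This correlation is hard to detect in the CG model, but reweighting amplifies it.

Each cell carries three spins $\sigma_x,\tau_x,\chi_x\in\{\pm1\}$. Under $p_{\rm c}$ the $\sigma_x$ are independent and uniform, and we set $\hat W_x=1+\epsilon\sigma_x$. The other spins are generated in sequence, with the conditional means specified below. Unspecified spins are independent and uniform.

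Fix a small $\gamma>0$ and integers $b,n\ge1$. Consider the blocks

$$
Q_i=[ib,(i+1)b)\times[0,b)^{d-1},\qquad 0\le i<n.
$$

Root each block at its lowest corner. The parent of any other cell is obtained by decreasing by one the first coordinate in which it differs from the root. Each cell has at most $d$ children, and its depth $D(x)$ is less than $db$. Working from the leaves to the root, give $\tau_x$ the conditional mean

$$
\gamma\sum_{y\text{ child of }x}\tau_y+\gamma^{db-D(x)}\sigma_x.
$$

Given $\sigma$, the root spins are independent, with means $\gamma^{db}\sum_{x\in Q_i}\sigma_x$.

Next write $\chi_j$ for the third spin of cell $(j,0,\dots,0)$, and generate these spins for $j=nb-1,\dots,0$. The conditional mean of $\chi_j$ is $\gamma\chi_{j+1}$, multiplied by the spin $\tau$ of the same cell if that cell is a root. At the first step, $\chi_{nb}$ is replaced by a parameter $s\in[0,1]$. Put $A=a\chi_0/2$.

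The density of the model relative to the uniform distribution is $\prod_x(1+\phi_x)$, where $\phi_x$ depends on the cells within distance 1 of $x$ and $|\phi_x|\le(2d+3)\gamma$. By Appendix B 1, we can fix $\gamma<1/e$, depending only on $d,r$, so that (9) holds uniformly in $b,n,s,V$.

Let $\delta=\gamma^{(d+1)bn}$. A weighted sample reveals only $(\chi_0,\sigma)$, whose density relative to the uniform distribution is

$$
1+s\delta\chi_0\prod_{i=0}^{n-1}\sum_{x\in Q_i}\sigma_x. \tag{24}
$$

The second moment of this density is $1+s^2\delta^2b^{dn}$. The unweighted samples carry no information about $s$, because $\chi_0$ alone is uniform. Under $p_{\rm m}$ the $\sigma_x$ are independent with mean $\epsilon$, and the conditional law of the other spins is unchanged. Thus

$$
\langle A\rangle_{\rm f}=\mu_s:=\tfrac12as\delta(\epsilon b^d)^n.
$$

Suppose that

$$
bn\le L_*:=\frac{\log\mathcal N}{2(d+1)\log(1/\gamma)}.
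$$

Then the blocks fit in the box and $\delta^2\ge1/\mathcal N$, so we can choose $s\le1$ with $s^2\delta^2b^{dn}=1/(2\mathcal N)$. The likelihood ratio of all the data, relative to $s=0$, has second moment at most $e^{1/2}$.

Let $h$ be the larger of the root mean square errors of $\hat A$ in these two systems. Since $\mu_0=0$, the Cauchy-Schwarz inequality bounds the mean of $\hat A$ in system $s$ by $e^{1/4}h$. That mean is also within $h$ of $\mu_s$. Therefore

$$
h^2\ge\frac{\mu_s^2}{(1+e^{1/4})^2}\ge\frac{a^2}{42\,\mathcal N}(\epsilon^2b^d)^n. \tag{25}
$$

Choose $\mathcal N_0$ so that $L_*\ge1$, and set $y=\epsilon^{2/d}L_*$.

- If $y\le3$, take $n=1$ and $b=\lfloor L_*\rfloor$. Then $(\epsilon^2b^d)^n\ge(y/2)^d$.
- If $y>3$, take $b=\lceil2\epsilon^{-2/d}\rceil$ and $n=\lfloor y/3\rfloor$. Then $bn\le L_*$ and $(\epsilon^2b^d)^n\ge2^{dy/6}$.

In both cases $(\epsilon^2b^d)^n\ge cy^de^{cy}$, which establishes Theorem 2.

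The same weights show why structural assumptions are needed. Compare $A=0$ with $A=a\,1_{\sum_x\sigma_x>\epsilon V/2}$. By Hoeffding's inequality, the data coincide with probability at least $1-(\mathcal N_{\rm c}+\mathcal N)e^{-\epsilon^2V/8}$, while the FG averages differ by at least $a(1-e^{-\epsilon^2V/8})$. So exponentially many samples are needed for general non-local observables. Storing this indicator as an extra variable in cell $o$ makes $A$ local, and gives the same conclusion when (9) is dropped.

### E. Coarse-graining errors of any size

We estimate $\varphi(t)=\langle A\rangle_{p_t}-\langle A\rangle_{\rm c}$ for small $t$ and extrapolate to $t=1$, in the spirit of Barvinok's method [10]. We may assume $\epsilon\ge\epsilon_1$ and $w_0\le1$.

For $0\le t\le t_1=\epsilon_1/\epsilon$, the positive weights $1+t(\hat W_x-1)$ satisfy (3) with parameter $\epsilon_1$, and their target is $p_t$. Decrease $\epsilon_1$ if necessary, and apply (23) with $a$ replaced by 2. This estimates $\varphi(t)$ with root mean square error at most $C\mathcal N^{-1/4}$.

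The function $\varphi$ is rational. If $t_0\in[0,1]$ and the complex number $t$ satisfies $|t-t_0|\le\epsilon_0w_0/\epsilon$, then

$$
\left|\frac{1+t(w_x-1)}{1+t_0(w_x-1)}-1\right|\le\epsilon_0.
$$

Equations (14) and (15) also hold for such complex factors. Applying them to $p_{t_0}$ with $\theta=1$ shows that $\varphi$ is analytic, with $|\varphi|\le C$, on the open neighbourhood $\Omega$ of $[0,1]$ of radius $\epsilon_0w_0/\epsilon$.

Map $\Omega$ conformally to the unit disc by $t\mapsto s(t)$, with $s(0)=0$ and $s'(0)>0$. By symmetry, this map is real and increasing on the real axis. Let $s_1=s(1)$ and $s_0=\min\{s(t_1),(1-s_1)/2\}$. Interpolate $\varphi$ by a polynomial in $s$ at the nodes $js_0/n$, for $0\le j\le n$, and evaluate it at $s_1$.

Hermite's contour formula, on circles approaching the unit circle, bounds the interpolation error by

$$
\frac{C}{1-s_1}\Big(\frac{s_1}{1-s_0}\Big)^{n+1},\qquad\text{where }\frac{s_1}{1-s_0}<1.
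$$

The absolute values of the Lagrange coefficients sum to at most

$$
\sum_{j=0}^n\frac{(n/s_0)^n}{j!\,(n-j)!}\le(2e/s_0)^n.
$$

Insert the estimated values at the nodes and take $n=\lceil\log\mathcal N/(8\log(2e/s_0))\rceil$. By Minkowski's inequality the statistical error is at most $C\mathcal N^{-1/8}$. The interpolation error is also bounded by a negative power of $\mathcal N$. Adding $\hat A_{\rm c}$ establishes Theorem 3.

### F. Implications for the computational effort

Since $\epsilon^2(\log\mathcal N)^d\le d!\,\mathcal N^{\epsilon^{2/d}}$, Theorem 1 reaches accuracy $h$ with

$$
\mathcal N\le C(a/h)^{2+C\epsilon^{2/d}}
$$

weighted samples. Each is annealed in $O((\log\mathcal N)^d)$ cells. Only the cost of generating coarse samples depends on $V$.

The number of terms in (6) is also controlled. For $s\le1$ we have $|\mathcal S|\le1+s^{-k}[\Gamma(s)-1]$. Taking $s=(\log1/\epsilon)^{-d}$ in (17) gives

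$$
|\mathcal S|\le C(\log\mathcal N)^d\,\mathcal N^{C\log\log(1/\epsilon)/\log(1/\epsilon)},
$$

whose exponent tends to zero with $\epsilon$.

By convexity, (11) and (13) also hold for spatial averages of local observables, if the estimators are averaged over $o$. Examples are the density and a fixed bin of the pair-distance histogram.

For the AO model, Theorem 1 applies at any state point where the pair-potential model has strong spatial mixing and (8) is at most $\epsilon_1$. Appendix B 3 verifies mixing for every $p_t$ at sufficiently low colloid activity, for any $q$ and $\eta$. In that regime, Theorem 3 holds for every $M\ge1$. Theorem 1 holds there when $q-q_0$ is small enough and $M$ exceeds a constant independent of $V$.

## V. Conclusion

For local observables in a coarse model with the cluster property, a small error per cell need not lead to an exponential cost. A signed combination of TL estimators has mean square error of order $\mathcal N^{-1+C\epsilon^{2/d}}$, uniformly in the volume, and a loss of order $\epsilon^{2/d}$ in the exponent is unavoidable for these data. Physically, $\epsilon^{-2/d}$ is the linear size at which the fluctuations of the total weight become appreciable.

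The results have limitations. We have not optimised the constants or tested the estimator numerically. The lower bound concerns estimators that use observables and weights, and does not restrict model-specific simulations such as those available for the AO model [13]. Interacting depletants do not give the exact factorisation assumed in Sec. II. Extensions to that case and to critical points remain open.

## Appendix A: Cluster expansion of the weights

We use the theorem of Kotecký and Preiss [14]. Consider finitely many *polymers*, with complex weights $\zeta$ and a reflexive, symmetric incompatibility relation $\nsim$. The partition function of a family of polymers is the sum, over its pairwise compatible subsets, of the product of their weights. Suppose that non-negative functions $\alpha_1,\alpha_2$ satisfy

$$
\sum_{B'\nsim B}|\zeta(B')|e^{\alpha_1(B')+\alpha_2(B')}\le\alpha_1(B)\qquad\text{for every polymer }B. \tag{A1}
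$$

Then the partition function of each family equals $\exp\sum_X\Phi(X)$. The sum runs over its *clusters*, which are the sets of polymers that are connected under $\nsim$. Each $\Phi(X)$ is an analytic function of the weights in $X$ alone, and

$$
\sum_{X\nsim B}|\Phi(X)|\exp\sum_{B'\in X}\alpha_2(B')\le\alpha_1(B). \tag{A2}
$$

Here $X\nsim B$ means that some member of $X$ is incompatible with $B$.

To derive (14) and (15), introduce the index set $I=(\mathbb T\times\{1,2\})\cup\{*\}$. The index $(x,j)$ sits at cell $x$ and carries $f_{(x,j)}=\hat W_x-1$. The index $*$ sits at $o$ and carries $f_*=\epsilon_0g$.

Polymers are the nonempty subsets $B\subseteq I$. Let $\bar B$ be the set of cells occupied by $B$, and $n(B)$ its number of indices other than $*$. Two polymers are incompatible if they share a cell. Define

$$
g_{B,x}=\Big\langle\prod_{i\in B\text{ at }x}f_i\Big\rangle_{\rm J},\qquad \zeta(B)=\operatorname{cum}(g_{B,x}:x\in\bar B),
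$$

with the cumulant taken under $p_{\rm c}$. For $I'\subseteq I$, expand $\langle\prod_{i\in I'}(1+f_i)\rangle$. Conditional independence and the moment-cumulant formula identify it with the partition function of the polymers contained in $I'$. By (3) and (9),

$$
|\zeta(B)|\le(K\epsilon_0)^{|\bar B|}\theta^{n(B)}e^{-\ell(\bar B)/\xi}.
$$

Let $\Sigma=\sum_{y\in\mathbb Z^d}e^{-|y|/(2\xi)}$, and choose

$$
\epsilon_0=\frac1{14eK\Sigma},\qquad \alpha_1(B)=|\bar B|,\qquad \alpha_2(B)=\frac{\ell(\bar B)}{2\xi}+n(B)\log\frac1\theta.
$$

At most $7^j$ polymers occupy a given set of $j$ cells. Ordering cells along a tour shows that the sum of $e^{-\ell/(2\xi)}$ over $j$-cell sets containing $x$ is at most $\Sigma^{j-1}$. Hence

$$
\sum_{B:\,x\in\bar B}|\zeta(B)|e^{\alpha_1(B)+\alpha_2(B)}\le\sum_{j\ge1}(7eK\epsilon_0)^j\Sigma^{j-1}\le1,
$$

which implies (A1).

Let $u_B$ be the sum of $\Phi(X)$ over clusters with union $B$. For each such cluster, (2) gives $\alpha_2(B)\le\sum_{B'\in X}\alpha_2(B')$. Applying (A2) to the polymer $\{(x,1)\}$ yields

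$$
\sum_{B:\,x\in\bar B}|u_B|e^{\alpha_2(B)}\le1. \tag{A3}
$$

The terms without $*$ give (14).

Finally, $1+\epsilon_0F_g(T,T')$ is the ratio of the partition functions with and without the index $*$. It therefore equals $e^{G(T,T')}$, where the coefficients of $G$ are the $u_B$ with $*\in B$. By (A3) at $x=o$, the weighted norm of $G$ in (15) is at most 1. That norm is submultiplicative, so the norm of $F_g$ is at most $(e-1)/\epsilon_0$. This proves (15). Positivity of the weights was not used, so complex factors are allowed.

## Appendix B: Verification of the cluster property

### 1. Weak perturbations of independent variables

Attach an independent random variable, called a seed, to each cell. Reweight their joint distribution by $\prod_y(1+\phi_y)$ and normalise. Suppose that $\phi_y$ and all functions local at $y$ depend only on the seeds within distance $m$ of $y$. Put $\mathsf D=(4m+1)^d$. We claim that

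$$
|\phi_y|\le\delta_m:=\frac1{6e^3\mathsf D}\quad\text{for all }y \tag{B1}
$$

implies (9), with $K=1/\delta_m$ and $\xi=4m$.

Fix $B$ and the functions $g_y$, and set $g_y=0$ outside $B$. For $|t_y|\le\delta_m$, write $(1+\phi_y)(1+t_yg_y)=1+f_y$, so that $|f_y|\le3\delta_m$. Join cells whose distance is at most $2m$. The average of $\prod_y(1+f_y)$ over independent seeds is then a polymer partition function. Its polymers are the connected sets, and two are incompatible if their union is connected.

A polymer of size $j$ has weight at most $(3\delta_m)^j$ in modulus. By the standard count of connected sets in a graph of degree at most $\mathsf D$, at most $(e\mathsf D)^{j-1}$ of them contain a given cell. Since

$$
\mathsf D\sum_{j\ge1}(e\mathsf D)^{j-1}(3e^2\delta_m)^j\le1,
$$

(A1) holds with both $\alpha_1$ and $\alpha_2$ equal to the size of the polymer.

The cumulant in (9) is the coefficient of $\prod_{y\in B}t_y$ in the logarithm of this partition function. Only clusters covering $B$ contribute. Traversing a spanning tree twice shows that each has total size at least $\ell(B)/(4m)$. By (A2), their sum has modulus at most $e^{-\ell(B)/(4m)}$. Cauchy's estimate in the variables $t_y$ proves the claim.

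### 2. Strong spatial mixing

For lattice spin systems, the passage from mixing to tree decay is due to Dobrushin and Shlosman; see also Olivieri and Picco [15]. We give an argument that includes hard particles.

Let each cell have the same finite reference measure, with a distinguished *empty* state of mass 1. For particles, this is the unnormalised Poisson measure at the given activity. Let the distribution $p$ have density proportional to $J$, with $J=1$ for the empty configuration. We assume

$$
J(\mathcal C)=J_x(\mathcal C)\,J(\mathcal C\text{ with }x\text{ emptied}),\qquad J_x\in\{0\}\cup[1/J_*,J_*], \tag{B2}
$$

where $J_x$ is local at $x$ and $J_*$ is a constant. A configuration on some of the cells is *allowed* if $J>0$ when the other cells are empty. Emptying cells preserves this property.

*Strong spatial mixing* means the following. Whenever allowed configurations $\tau,\tau'$ on the same set of cells differ only at $y$, and $g$ is local at $x$ with $0\le g\le1$, the conditional averages obey

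$$
|\langle g\rangle^\tau-\langle g\rangle^{\tau'}|\le K_0e^{-|x-y|/\xi_0}. \tag{B3}
$$

We show that this implies (9). Constants in this subsection depend only on $d,r,J_*,K_0,\xi_0$ and an upper bound on the reference mass.

The conditional density of the state $s$ in an unconditioned cell $x$ is

$$
\mu_x(s|\tau)=\big\langle1_{x\text{ empty}}\ J_x(\mathcal C\text{ with }s\text{ placed at }x)\big\rangle^\tau.
$$

It vanishes if $(s,\tau)$ is not allowed. For allowed $\tau$, this is decided within distance $r$ of $x$. Otherwise the density is at least $c$, because (B2) bounds below the probability that all unconditioned cells within that distance are empty. For $|x-y|>r$, it follows from (B3) that $\mu_x(s|\tau)$ and $\mu_x(s|\tau')$ either both vanish or satisfy

$$
|\log\mu_x(s|\tau)-\log\mu_x(s|\tau')|\le Ce^{-|x-y|/\xi_0}. \tag{B4}
$$

Fix $n\ge r$. Colour the cells with at most $(2n+1)^d$ colours, so that distinct cells within distance $n$ have different colours, and order the cells by colour. Let $\mathcal C_{<x}$ be the configuration of the cells preceding $x$. Let $\mathcal C^{(n)}_{<x}$ be the same configuration with the cells farther than $n$ from $x$ emptied. Consider the densities

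$$
p=\prod_x\mu_x(\mathcal C_x|\mathcal C_{<x}),\qquad \tilde p=\prod_x\mu_x(\mathcal C_x|\mathcal C^{(n)}_{<x}). \tag{B5}
$$

They are positive on the same configurations. We can sample $\tilde p$ in order, using one independent seed per cell. Colours strictly decrease along every chain of dependence, so each cell depends only on the seeds within distance $n(2n+1)^d$.

Now consider the change in $\log(p/\tilde p)$ when a cell $y$ is emptied. By (B2) and the definition of $\tilde p$, it depends only on the cells within distance $2n$ of $y$.

To bound its size, use (B5) to write $\log(p/\tilde p)$ as a sum over $x$. Emptying distant cells one at a time and using (B4), each summand has modulus at most $e_n=C\sum_{|v|>n}e^{-|v|/\xi_0}$. So the summands with $|x-y|\le n$ change by at most $2e_n$ each. In the other summands only the factor from $p$ changes, and (B4) bounds their total change by $e_n$. The whole change is therefore at most $3(2n+1)^de_n$.

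Emptying all cells in turn now expresses $\log(p/\tilde p)$ as a constant plus a sum of these small terms. Thus $p\propto\tilde p\prod_y(1+\phi_y)$, where $\phi_y$ depends on the seeds within distance $m=2n+n(2n+1)^d$. The bound on $\phi_y$ decays exponentially in $n$, while $\delta_m$ decays only as a power. Hence (B1) holds for some $n$ independent of $V$, which proves (9).

### 3. The dilute AO model

All the AO distributions $p_t$ satisfy (B2) with $r=2$, because the hard cores bound the number of colloids near each cell. The constant $J_*$ is independent of $t$ and $V$, and is uniform for bounded $\eta$ and $q$ bounded away from zero. Let $z_{\rm B}$ be the colloid activity of the CG model and $v_{\rm cell}$ the cell volume. Under any conditioning of other cells, a cell is occupied with probability at most

$$
p_*=J_*(e^{z_{\rm B}v_{\rm cell}}-1).
$$

We verify (B3) when $250p_*<1$, by disagreement percolation [16]. Mark the cell $y$ as bad. Repeatedly choose an unrevealed, unconditioned cell within distance 2 of a bad cell, and sample it in both conditional distributions. Mark it as bad if it is occupied in either. Given the past, this has probability at most $2p_*$.

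When the exploration ends, the conditional laws of the remaining cells agree by (B2), so these cells can be sampled identically. A disagreement at distance at least $2j$ from $y$ requires a self-avoiding chain of $j$ further bad cells. There are at most $125^j$ such chains, and each is bad with probability at most $(2p_*)^j$. This proves (B3), and hence (9), uniformly in $t$ and $V$.
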